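# A Single Reduction for the Complexity of Learning Linear Ranking Functions for Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether beam search finds a solution depends on the function that ranks its nodes. Xu, Fern and Yoon (2009) classified the complexity of deciding whether some linear ranking function keeps given target paths in the beam. The problem is in NP, has two tractable subclasses, and is NP-complete if any one of the beam width, the number of examples or the search depth is unbounded. Here we give a simpler proof of this classification. All three hardness results come from one construction on 3-SAT formulas, whose analysis uses only that three numbers with sum zero cannot all be negative. No hardness result about linear classifiers is needed. The construction also improves the constants and settles the case of beam width two with a single target path, which turns the classification into a dichotomy.

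**Keywords:** beam search, linear ranking functions, consistency problem, NP-completeness

## 1. Introduction

Beam search explores a large search space while storing only a few nodes, and it relies on a ranking function to choose them. When solved problems are available, one would like to learn a ranking function under which the search rediscovers their solutions. Deciding whether such a function exists is called the *consistency problem*.

Xu, Fern and Yoon (2009), building on Daumé III and Marcu (2005) and Xu and Fern (2007), studied this problem for linear ranking functions. We take as their main theorem the classification proved in their Theorems 4–9 and collected in their Figure 6. Write $b$ for the beam width, $n$ for the number of examples, $d$ for the depth, $c$ for the branching factor and $t$ for the number of target nodes per level. The theorem says that breadth-first consistency is

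- in NP, even for exponentially large search spaces;
- in P if $b$, $n$ and $d$ are bounded, or if $b=t=1$;
- NP-complete if $n=d=t=1$, and NP-complete with $c=6$ and $t=3$ if either $b=d=1$ or $b=n=1$.

The goal of this paper is to prove this theorem more simply. Most of the original proof concerns hardness, and it uses three reductions. The first imports the NP-hardness of Minimum Disagreement for linear classifiers (Höffgen et al., 1995), which is essentially the statement to be proved in different language. The second encodes 3-SAT with a six-node gadget. The third converts many examples into one deep example.

Our contribution is one short lemma, proved directly from 3-SAT, from which all three hard classes can be read off. It produces a list of triples of vectors, each triple summing to zero. Putting all the vectors under one root gives the wide-beam case. Giving each triple its own three-node layer gives the other two cases, with $c=3$ and $t=2$. It also gives hardness for $b=2$ and $t=1$, which the original classification does not cover.

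The original upper bounds are already short. We prove them in full by the same idea and claim no novelty there. For completeness we also derive the mistake bound of Xu et al. (2009, Theorems 12 and 16) from one classical potential inequality.

Section 2 defines the problem. Section 3 proves the classification and compares the proof with earlier work. Section 4 proves the mistake bound, and Section 5 concludes.

## 2. Problem Setup

We first recall the search procedure and then the learning problem, both in the form used by Xu et al. (2009).

### 2.1 Beam Search

A *search space* $\langle I,s,f,<\rangle$ has an initial node $I$, a finite set of children $s(v)$ and a feature vector $f(v)\in\mathbb R^m$ for each node $v$, and a total order $<$ on nodes. Given a weight vector $w\in\mathbb R^m$, the *score* of a vector $x$ is $w\cdot x$, and the score of a node is that of its feature vector. Node $u$ *outranks* node $v$ if it has the larger score, or if their scores are equal and $v<u$.

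Breadth-first beam search of width $b$ starts from the beam $B_0=\{I\}$. At depth $j\ge1$ it forms the candidate set $C_j=\bigcup_{v\in B_{j-1}}s(v)$ and keeps its $\min(b,|C_j|)$ highest-ranked nodes as the beam $B_j$.

### 2.2 Learning Problems

A training set has $n$ examples. Example $i$ consists of a search space $\langle I_i,s_i,f_i,<_i\rangle$ and sets $P_{i,0}=\{I_i\},P_{i,1},\dots,P_{i,d}$ of *target* nodes at depths $0,\dots,d$. All examples have the same feature dimension $m$. We let $c$ be the largest number of children of a node and put $t=\max_{i,j}|P_{i,j}|$.

**Definition 1 (Breadth-First Consistency)** *A weight vector is consistent with a training set at width $b$ if the beams $B_{i,j}$ that it generates satisfy $B_{i,j}\cap P_{i,j}\ne\emptyset$ for all $i$ and $j$. The breadth-first consistency problem is to decide, given the training set and $b$, whether a consistent weight vector exists.*

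## 3. Computational Complexity

We prove the upper bounds first and then the lower bounds. As in the original paper, search spaces may be encoded compactly, and complexity is measured in the size of the encoding. The parameters $b$ and $c$ are polynomially bounded, and the target sets are part of the input. Nodes have descriptions of polynomial length, features are rational, and $s_i$, $f_i$ and $<_i$ can be evaluated in polynomial time.

We use two published results.

- **Linear programming** (Khachiyan, 1979). In polynomial time, one can decide whether a rational system $Aw\ge\beta$ has a real solution, and find one if it does.
- **3-SAT** (Cook, 1971; Garey and Johnson, 1979). It is NP-complete to decide whether a conjunction of clauses, each with exactly three literals, is satisfiable.

### 3.1 Hardness Upper Bounds

The upper bounds rest on the observation of Xu et al. that the problem becomes linear once the beams are fixed.

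**Theorem 2** *Breadth-first consistency is in NP. It can be decided, and a consistent vector found if there is one, by solving at most $(cb)^{bdn}$ linear programs, each with $m$ variables and at most $ndcb^2$ constraints. It is in P if $b$, $n$ and $d$ are bounded, and also if $b=t=1$.*

**Proof** Call a family of sets $(B_{i,j})$ *admissible* if $B_{i,0}=\{I_i\}$ and, for $1\le j\le d$, the set $B_{i,j}$ meets $P_{i,j}$ and consists of $\min(b,|C_{i,j}|)$ nodes of $C_{i,j}=\bigcup_{v\in B_{i,j-1}}s_i(v)$. A weight vector is consistent exactly when the beams it generates are admissible.

By induction on $j$, a vector generates a given admissible family exactly when every $u\in B_{i,j}$ outranks every $v\in C_{i,j}\setminus B_{i,j}$, for all $i$ and $j$. Up to multiplying $w$ by a positive number, these conditions are

$$
w\cdot\bigl(f_i(u)-f_i(v)\bigr)\ \ge\
\begin{cases}0&\text{if } v<_i u,\\ 1&\text{otherwise.}\end{cases}
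$$

This is a linear program of the stated size. An admissible family whose program is feasible is therefore a certificate that can be checked in polynomial time.

Each of the $nd$ beams has at most $(cb)^b$ possible values given its predecessor, so there are at most $(cb)^{bdn}$ families to try. This number is polynomial when $b$, $n$ and $d$ are bounded. When $b=t=1$, the only family to try is $B_{i,j}=P_{i,j}$. ■

Linear programming cannot be avoided here, because the class $b=t=1$ contains it. A system $Ay\ge\beta$ is feasible exactly when the homogeneous system $Ay-\tau\beta\ge0$, $\tau>0$ is. Each of these inequalities is expressed by a depth-one example with one target, one non-target and a suitable tie order.

### 3.2 Hardness Lower Bounds

Fix a 3-SAT formula. Give every *occurrence* $p$ of a literal its own coordinate, with unit vector $e_p$. If $p'$ and $p''$ are the other two occurrences in the clause of $p$, put

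$$x_p=2e_p-e_{p'}-e_{p''}.$$

A *conflict* is an unordered pair $\{p,q\}$ of occurrences of opposite literals. Let $N$ be the number of conflicts. We may assume $N\ge1$, since otherwise the formula is satisfiable. To each conflict we attach the *triple*

$$\bigl(x_p,\ \ x_q,\ \ -x_p-x_q\bigr).$$

The three vectors of any triple sum to zero, and so do the three vectors $x_p$ of any clause.

**Lemma 3** *The following are equivalent.*

*(a) The formula is satisfiable.*

*(b) For some $w$, at most $N$ of the $3N$ entries of the triples have nonnegative score.*

*(c) For some $w$, every conflict $\{p,q\}$ has $w\cdot x_p<0$ or $w\cdot x_q<0$.*

**Proof** (a)⇒(b). Given a satisfying assignment, choose one true occurrence in each clause, and let $w$ be the indicator vector of the chosen occurrences. Then $w\cdot x_p$ is $2$ if $p$ is chosen and $-1$ otherwise. A conflict has at most one chosen member, so every triple has the scores $2,-1,-1$ in some order.

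(b)⇒(c). Each of the $N$ triples sums to zero, so each has an entry with nonnegative score. By (b), none has two.

(c)⇒(a). The vectors of a clause sum to zero, so in each clause we can choose an occurrence $p$ with $w\cdot x_p\ge0$. By (c), no two chosen occurrences conflict. Hence some assignment makes all of them true. ■

It remains to read (b) and (c) as consistency problems. In every search space below, the order $<$ places all targets below all non-targets. Thus a target outranks a non-target exactly when its score is strictly larger. Initial nodes have feature vector $0$. All the constructions take polynomial time, and membership in NP is given by Theorem 2.

Condition (b) describes one wide beam.

**Theorem 4** *Breadth-first consistency is NP-complete when $n=d=t=1$.*

**Proof** Give the initial node one target child with feature vector $0$, and $3N$ non-target children whose feature vectors are the entries of the triples. Put $b=N+1$. The target enters the beam exactly when at most $N$ non-targets outrank it, that is, when at most $N$ entries have nonnegative score. So a consistent vector exists exactly when (b) holds. ■

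Condition (c) describes $N$ narrow beams, which may lie side by side or one after another.

**Theorem 5** *Let $(b,t,c)$ be $(1,2,3)$, $(2,1,3)$ or $(1,3,6)$. With these parameters, breadth-first consistency is NP-complete when $d=1$, and also when $n=1$.*

**Proof** For each conflict $\{p,q\}$, create a *layer* of $c$ new nodes with the following feature vectors.

| $(b,t,c)$ | Targets | Non-targets |
|---|---|---|
| $(1,2,3)$ | $-x_p,\ -x_q$ | $0$ |
| $(2,1,3)$ | $0$ | $x_p,\ x_q$ |
| $(1,3,6)$ | $-x_p,\ -x_q,\ -x_q$ | $0,\ 0,\ 0$ |

The last row only pads the first to the exact parameters of Xu et al. In every row, the $b$ highest-ranked nodes of the layer include a target exactly when $w\cdot x_p<0$ or $w\cdot x_q<0$.

For $d=1$, make each layer the set of children of its own initial node. For $n=1$, list the layers as $L_1,\dots,L_N$, and put $s(I)=L_1$ and $s(v)=L_{j+1}$ for all $v\in L_j$ with $j<N$. In both arrangements the candidate sets are exactly the layers, whatever $w$ is. So a consistent vector exists exactly when (c) holds. ■

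This completes the proof of the classification, which Figure 1 summarizes.

| $b$ | $n$ | $d$ | $c$ | $t$ | Complexity | Xu et al. | Here |
|---|---|---|---|---|---|---|---|
| poly | any | any | poly | any | in NP | Thm. 4 | Thm. 2 |
| bounded | bounded | bounded | poly | any | in P | Thm. 5 | Thm. 2 |
| 1 | any | any | poly | 1 | in P | Thm. 6 | Thm. 2 |
| poly | 1 | 1 | poly | 1 | NP-complete | Thm. 7 | Thm. 4 |
| 1 | any | 1 | 6 | 3 | NP-complete | Thm. 8 | Thm. 5 |
| 1 | 1 | any | 6 | 3 | NP-complete | Thm. 9 | Thm. 5 |

*Figure 1: The classification of Xu et al. (2009). By Theorem 5, the last two rows also hold with $(b,t,c)=(1,2,3)$ or $(2,1,3)$.*

The smaller constants show that, unless P = NP, no further tractable class arises from bounding $b$, $n$, $d$ and $t$.

**Corollary 6** *Fix upper bounds $\bar b,\bar n,\bar d,\bar t\in\{1,2,\dots\}\cup\{\infty\}$ on $b,n,d,t$. The resulting class is in P if $\bar b=\bar t=1$ or if $\bar b,\bar n,\bar d$ are all finite. Otherwise it is NP-complete.*

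**Proof** Theorem 2 gives the tractable cases and membership in NP. If $\bar b=\infty$, Theorem 4 applies. In every remaining case, one of $\bar n,\bar d$ is infinite and one of $\bar b,\bar t$ is at least $2$, so Theorem 5 applies. ■

### 3.3 Prior Work

Several ingredients of the proof are borrowed. The zero-feature target in Theorem 4 and the stacking of layers in Theorem 5 come from Xu et al. (2009). Choosing one occurrence per clause while avoiding conflicts is the idea of Karp's (1972) reduction to Clique. Playing vectors against their sum underlies the covering reductions for halfspaces (Höffgen et al., 1995), and the hardness of optimizing the number of vectors in a halfspace goes back to Johnson and Preparata (1978). Encoding a three-way choice by three vectors with sum zero is familiar from vector coloring (Karger et al., 1998). What we add is Lemma 3, in which the same vectors serve both the counting condition (b) and the local condition (c).

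Individual rows of Figure 1 also have short proofs if one quotes the hardness of a problem that is already about rankings. Feedback Arc Set asks for the fewest violated difference constraints (see Bérczi et al., 2022), which leads to the wide-beam row. A Betweenness constraint (Opatrny, 1979) says that an item is neither first nor last among three, which leads to the narrow-beam rows. That route rests on two separate hardness theorems, each needing its own reduction. Section 3.2 contains the whole argument from 3-SAT.

Later theoretical work on learning for beam search, such as Huang et al. (2012) and Negrinho et al. (2018), concerns mistake and regret bounds. We know of no later proof of the classification itself.

## 4. Convergence of Online Updates

Xu et al. complement their classification with a mistake bound for a perceptron-style algorithm. We recall the algorithm and prove the bound. This section is independent of Section 3.

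### 4.1 Online Perceptron Updates

Assume that the training set is *dead-end free*, meaning that for $j<d$ each node of $P_{i,j}$ has a child in $P_{i,j+1}$. Let $R$ bound the distance between any two feature vectors of the same example.

The algorithm LaSO-BR starts from $w=0$ and sweeps repeatedly through the examples, running beam search on each. Suppose that a beam $B$, selected from the candidate set $C$, misses $P_{i,j}$. Put $T=C\cap P_{i,j}$, and let $\Delta$ be the average of $f_i(u)-f_i(v)$ over $(u,v)\in T\times B$. The algorithm adds $\alpha\Delta$ to $w$, where $\alpha>0$ is fixed, and continues the search from the beam $T$. It stops after a sweep that leaves $w$ unchanged.

The search always continues from a beam containing a target, so $T$ is nonempty. Since $T$ was pruned, $|B|=b$.

### 4.2 Convergence Under a Beam Margin

**Definition 7 (Beam Margin)** *A vector $w^*$ has beam margin $(b',\delta_1,\delta_2)$, where $\delta_1>0$ and $\delta_2\ge0$, if the following holds for all $i$ and $j$. Among the non-targets $v$ reachable in $j$ steps from $I_i$, at most $b'$ can be marked so that, for every $u\in P_{i,j}$, the quantity $w^*\cdot(f_i(u)-f_i(v))$ is at least $\delta_1$ for unmarked $v$ and at least $-\delta_2$ for marked $v$.*

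The original definition also bounds this quantity from above at marked nodes, which we do not need. The case $b'=0$ is the level margin of Xu et al.

Their proof follows Novikoff (1962) in tracking a norm and an inner product separately. We use the equally classical variant that tracks a single distance (Duda and Hart, 1973).

**Theorem 8** *Suppose that a unit vector $w^*$ has beam margin $(b',\delta_1,\delta_2)$ on a dead-end free training set, and that $b>b^*=(1+\delta_2/\delta_1)b'$. Then LaSO-BR stops with a consistent weight vector after at most $(R/\delta_1)^2(1-b^*/b)^{-2}$ updates.*

**Proof** Put $\gamma=\delta_1-(\delta_1+\delta_2)b'/b=\delta_1(1-b^*/b)>0$. At an update, every node of $B$ outranks every node of $T$, and at most a fraction $b'/b$ of $B$ is marked. Averaging over $T\times B$ gives

$$\|\Delta\|\le R,\qquad w\cdot\Delta\le0,\qquad w^*\cdot\Delta\ge\gamma.$$

In particular, $R>0$ if any update occurs. Let $z=w/\alpha-(R^2/\gamma)w^*$. The update replaces $z$ by $z+\Delta$, and $z\cdot\Delta\le-R^2$, so

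$$\|z+\Delta\|^2=\|z\|^2+2z\cdot\Delta+\|\Delta\|^2\le\|z\|^2-R^2.$$

Initially $\|z\|^2=R^4/\gamma^2$, so there are at most $R^2/\gamma^2$ updates. Since every update decreases $\|z\|$, a sweep leaves $w$ unchanged exactly when it makes no update, and then $w$ is consistent. ■

## 5. Summary and Future Work

We proved the complexity classification of Xu, Fern and Yoon with all of its hardness drawn from one lemma about triples that sum to zero. The same lemma determines the complexity of every class obtained by bounding the beam width, the number of examples, the depth and the target width.

The construction uses one feature for each occurrence of a literal, so it says nothing about a bounded number of features. Extending the dichotomy to the parameters $m$ and $c$ is a natural next step.
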